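# What Do Fitted Values in [0,1] Say About the Linear Probability Model? Sharp Thresholds for Log-Concave Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of the linear probability model often report the share of OLS fitted values in $[0,1]$. Chen, Martin and Wooldridge (2023) find by simulation that a high share does not ensure accurate average partial effects (APEs). We determine how far this finding extends. In the ramp model with unrestricted covariates, any share threshold below one allows the OLS slopes and the APEs to be essentially unrelated. When the covariates and the latent error have log-concave densities, three sharp thresholds appear. The factor by which OLS overstates the norm of the APE vector is bounded when the population share stays above $1-e^{-1}\approx63.2\%$. The factor by which it understates that norm is bounded above $1-e^{-2}\approx86.5\%$. The signal-to-noise ratio of the index is bounded above $1-e^{-e}\approx93.4\%$. The thresholds are the same for ramp, probit and logit and for any number of covariates, and we find the exact order of divergence at each. For the ramp model with log-concave covariates, the worst relative error of OLS has order $\varepsilon\log(1/\varepsilon)$ as the share $\varepsilon$ outside $[0,1]$ tends to zero.

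## 1. Introduction

A researcher who regresses a binary outcome on explanatory variables is using a linear probability model (LPM), usually to approximate average partial effects. A common way to defend this choice is to report that few fitted values fall outside the unit interval. The usual citation is Horrace and Oaxaca (2006), who study the "ramp" model, in which the response probability is a linear index truncated at zero and one. Their consistency condition concerns the true index, however, and researchers observe only the fitted one.

Chen, Martin and Wooldridge (2023), henceforth CMW, question this practice. They point out that with normal covariates OLS recovers the APEs however many fitted values are out of range, by a result of Stoker (1986). In the other direction, their Table 7 has 98% of fitted values in $[0,1]$ and an OLS slope about half the size of the APE. They suggest that the shape of the covariate distribution matters, and they note the lack of a general theory of when the linear projection is close to the APEs. The December 2026 revision of their paper still treats the diagnostic by simulation.

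In this paper we ask what the share of fitted values implies in the worst case. With unrestricted covariates, CMW's negative finding holds in an extreme form, even under symmetry. With log-concave covariates and errors, the share becomes informative at three exact thresholds. We prove bounds on one side of each threshold and construct examples showing that neither the thresholds nor the orders of the bounds can be improved. We know of no earlier bounds on the gap between OLS and the APEs in terms of this share.

The closest earlier mathematics is in convex geometry. The constant $e^{-1}$ comes from the inequality of Grünbaum (1960). The constant $e^{-2}$ is the large-dimension limit, in codimension one, of the related inequalities for projections and sections due to Stephen and Zhang (2017) and Myroshnychenko, Stephen and Zhang (2018). The constant $e^{-e}$ comes from an inequality that appears to be new, which we prove by the localization method of Lovász and Simonovits (1993) and Fradelizi and Guédon (2004). We also use the representation of a regression slope as a weighted average of derivatives, as in Yitzhaki (1996).

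Section 2 defines the parameters. Section 3 treats unrestricted covariates, and Section 4 states the results for log-concave covariates. Section 5 gives the examples, and Section 6 discusses empirical practice. Longer proofs are in the Appendix.

## 2. The Index Model and the Share of Fitted Values

Let $y$ be binary and let $\mathbf x$ be a $1\times K$ vector of nonconstant regressors with a density and a nonsingular covariance matrix $\Sigma$. Suppose that

$$P(y=1\mid\mathbf x)=G(W),\qquad W=\beta_0+\mathbf x\beta, \tag{2.1}$$

where $G$ is the CDF of a latent error $u$ with density $g$ and standard deviation $\sigma$. The ramp model has $G(w)=R(w)=\min\{1,\max\{0,w\}\}$. The vector of APEs is

$$\alpha=\beta\,E[g(W)], \tag{2.2}$$

which equals $\beta\,P(0\le W\le1)$ in the ramp model.

Let $L=\gamma_0+\mathbf x\gamma$ be the linear projection of $y$ on $(1,\mathbf x)$, which OLS estimates consistently under random sampling. It satisfies

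$$E[HL]=E[Hy]\quad\text{for every affine function }H\text{ of }\mathbf x. \tag{2.3}$$

In particular, $E[L]=\mu\equiv P(y=1)$. The population share of fitted values outside the unit interval is

$$\varepsilon=P(L\notin[0,1]).$$

We measure slope vectors by $\|v\|=(v'\Sigma v)^{1/2}$, the standard deviation of $\mathbf xv$. This makes every comparison invariant to linear changes of the regressors. The ratio $\|\beta\|/\sigma$ is the signal-to-noise ratio of the latent model. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

## 3. Is the Share Informative Without Shape Restrictions?

**Theorem 1.** *Consider the ramp model.*

*(i) If $R(W)$ is not constant and $\varepsilon=0$, then $\gamma=\beta=\alpha$.*

*(ii) Let $K\ge2$, let $\alpha^*,\gamma^*\in\mathbb R^K$ be linearly independent, and let $\delta>0$. There is a design with $\varepsilon<\delta$ in which $\alpha$ and $\gamma$ are within Euclidean distance $\delta$ of $\alpha^*$ and $\gamma^*$. The distribution of $\mathbf x$ can be taken to be a centrally symmetric finite mixture of normals.*

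*Proof.* (i) Taking $H=W-L$ in (2.3) gives

$$E\big[(W-L)(R(W)-R(L))\big]=E\big[(W-L)(L-R(L))\big]. \tag{3.1}$$

If $\varepsilon=0$, the right side is zero. The integrand on the left is at least $(R(W)-R(L))^2$, so $R(W)=L$ almost surely. Then $L$ is nonconstant and has a density, so $0<L<1$ almost surely. Hence $W=L$.

(ii) The set $\{\mathbf v:\mathbf v\gamma^*=1/2,\ \mathbf v\alpha^*>1/2\}$ is a nonempty, relatively open part of a hyperplane that misses the origin. It therefore contains a basis $\mathbf v_1,\dots,\mathbf v_K$. Let $\mathbf x_0$ equal zero with probability $1-\pi$ and each $\pm\mathbf v_j$ with probability $\pi/(2K)$. Put $\mathbf x=\mathbf x_0+s\mathbf n$, with $\mathbf n$ an independent standard normal vector, and $W=1/2+\mathbf x\alpha^*$.

At $s=0$ we have $R(W)=1/2+\mathbf x\gamma^*$, and $\Sigma$ is nonsingular. So as $s\downarrow0$, $(\gamma_0,\gamma)\to(1/2,\gamma^*)$, $\alpha\to(1-\pi)\alpha^*$, and $\limsup\varepsilon\le\pi$. Choose $\pi$ and then $s$ small. ∎

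The monotonicity argument in (i) is the one behind the convex "matching loss" of Auer, Herbster and Warmuth (1996). Part (ii) shows that, with symmetric covariates and more than 99.9% of fitted values in range, every OLS slope can have the wrong sign. A useful bound needs a further restriction on the covariates.

## 4. Three Thresholds Under Log-Concavity

**Assumption LC.** Model (2.1) holds, $\mathbf x$ and $u$ each have a log-concave density, $\beta\ne0$, and $0<\mu<1$.

The assumption covers the ramp, probit, logit and complementary log-log models. It allows normal, uniform, exponential and Laplace covariates, including skewed and dependent designs. It excludes lognormal and discrete covariates. If the regression is fully interacted with discrete variables and LC holds within each cell, the results apply cell by cell.

Under LC, the supports of $W$ and $u$ are intervals with overlapping interiors, so $\alpha$ and $\gamma$ are nonzero.

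**Theorem 2.** *There is an absolute constant $C$ such that the following hold under Assumption LC, for every $K$ and every $G$.*

*(i) If $\varepsilon<e^{-1}$, then*
$$\frac{\|\gamma\|}{\|\alpha\|}\le\frac{C}{(e^{-1}-\varepsilon)^{1/2}}. \tag{4.1}$$

*(ii) If $\varepsilon<e^{-2}$, then $\alpha'\Sigma\gamma\ge(e^{-2}-\varepsilon)\|\alpha\|^2/C$, and hence*
$$\frac{\|\alpha\|}{\|\gamma\|}\le\frac{C}{e^{-2}-\varepsilon}. \tag{4.2}$$

*(iii) If $\varepsilon<e^{-e}$, then*
$$\frac{\|\beta\|}{\sigma}\le\frac{C}{(e^{-e}-\varepsilon)^{1/2}}. \tag{4.3}$$
*In the ramp model, the same bound holds for $1/P(0\le W\le1)$.*

The last statement connects the share that researchers report to the probability that matters in Horrace and Oaxaca's analysis. The next theorem shows that only the constant $C$ can be improved.

**Theorem 3.** *Fix any $G$ with a log-concave density. For each of (4.1), (4.2) and (4.3), there is a sequence of designs satisfying Assumption LC, with $K=1$, along which $\varepsilon$ tends to the threshold from below and the reverse inequality holds with $C$ replaced by a positive constant depending only on $G$. In the ramp model this is also true of the bound on $1/P(0\le W\le1)$.*

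Section 5 constructs these designs. Adding independent normal regressors with zero coefficients extends them to any $K$.

The third threshold rests on the following inequality, which makes no reference to a response model.

**Theorem 4.** *Let $(H,V)$ have a log-concave distribution on $\mathbb R^2$, possibly concentrated on a line. If $P(V\notin[0,1])<e^{-e}$, then*
$$E[HV]\le E[H_+]. \tag{4.4}$$
*The constant $e^{-e}$ cannot be increased.*

If $V$ always lies in $[0,1]$, then (4.4) holds pointwise. The theorem says that under log-concavity, $V$ may leave the interval almost 6.6% of the time. For sharpness, let $\xi$ be standard exponential and take $H=\xi-1$ and $V=\xi/r$ with $r$ slightly below $e$. Then $P(V\notin[0,1])=e^{-r}$, while $E[HV]=1/r>1/e=E[H_+]$.

Theorem 2 bounds the error of OLS but does not say that it vanishes with $\varepsilon$. In the ramp model it does.

**Theorem 5.** *There are absolute constants $C$ and $\varepsilon_0>0$ such that, in the ramp model under Assumption LC, $0<\varepsilon\le\varepsilon_0$ implies*
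$$\frac{\|\gamma-\alpha\|}{\|\alpha\|}\le C\varepsilon\log(1/\varepsilon)\qquad\text{and}\qquad P(W\notin[0,1])\le C\varepsilon\log(1/\varepsilon).$$
*There are such designs with $\varepsilon\to0$ and $\|\gamma-\alpha\|/\|\alpha\|\ge\varepsilon\log(1/\varepsilon)$.*

The Appendix proves Theorems 2 and 4 and the upper bounds in Theorem 5.

## 5. Examples

Sections 5.1 and 5.2 prove Theorem 3, and Section 5.3 proves the lower bound in Theorem 5. Throughout, $\xi$ and $\xi'$ are independent standard exponentials and $K=1$.

### 5.1 An Asymmetric Laplace Regressor

For small $\kappa>0$ let $x=\kappa\xi-\xi'$. Its density $f$ equals $e^{x}/(1+\kappa)$ for $x<0$ and $e^{-x/\kappa}/(1+\kappa)$ for $x>0$. Its mean is $\kappa-1$ and its variance is $1+\kappa^2$.

Let $t=\kappa^{-2}$ and $W=\beta(x-t)$. As $\beta\to\infty$, $G(W)\to1[x>t]$ almost surely, and $\alpha=E[f(t+u/\beta)]\to f(t)$. The limiting values are

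$$\mu=\frac{\kappa e^{-1/\kappa^3}}{1+\kappa},\qquad \alpha=\frac\mu\kappa,\qquad\gamma=\frac{\mu(t+1)}{1+\kappa^2}=\frac{\mu}{\kappa^2}.$$

In the limit, $L<0$ exactly when $x<\kappa-1-\kappa^2$. For small $\kappa$, $L>1$ requires $x>t$, which has probability $\mu$. Therefore

$$\varepsilon=\frac{e^{\kappa-1-\kappa^2}}{1+\kappa}+O(\mu)=e^{-1}\Big(1-\frac{\kappa^2}2+O(\kappa^3)\Big),\qquad\frac\gamma\alpha=\frac1\kappa.$$

For each $\kappa$, choose a finite $\beta$ so large that $\varepsilon$ is within $\kappa^3$ of its limit and $\gamma/\alpha\ge1/(2\kappa)$. Letting $\kappa\to0$ reverses (4.1).

### 5.2 An Exponential Regressor

Let $x=\xi$, $\beta>0$ and $T=(u-\beta_0)/\beta$. Since $\mathrm{Cov}(\xi,1[\xi>t])=te^{-t}$ for $t\ge0$,

$$\mu=E[e^{-T_+}],\qquad\gamma=E[T_+e^{-T_+}],\qquad\alpha=E\big[e^{-T}1[T>0]\big].$$

Here $L=\mu+\gamma(x-1)$. If $\gamma\le\mu$, no fitted value is negative, and

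$$\varepsilon=\exp\{-1-(1-\mu)/\gamma\}. \tag{5.1}$$

**The threshold $e^{-2}$.** Fix $\beta_0$ at the median of $u$ and let $\beta\to\infty$. By dominated convergence, $\mu\to1$, $\alpha\to1/2$, and

$$\beta\gamma\to E[(u-\beta_0)_+],\qquad\beta^2(1-\mu-\gamma)\to\tfrac12E[(u-\beta_0)_+^2].$$

By (5.1), $\log(1/\varepsilon)-2=(1-\mu-\gamma)/\gamma$. So $e^{-2}-\varepsilon$ is positive and of exact order $1/\beta$, while $\alpha/\gamma$ has exact order $\beta$. This reverses (4.2).

**The threshold $e^{-e}$.** Put $\beta_0=-\beta t$, so that $T=t+u/\beta$. The difference $\mu-\gamma=E[(1-T_+)e^{-T_+}]$ is continuous in $t$. For large $\beta$ it is positive at $t=1/2$ and negative at $t=2$. Choose $t$ to make it zero, so that $\varepsilon=e^{-1/\mu}$.

There is a constant $c>0$ such that $e^{-1}-se^{-s}\ge c\min\{(s-1)^2,1\}$ for all $s\ge0$. The density of $T$ is $O(\beta)$, so $|T-1|$ exceeds a constant times $1/\beta$ with probability at least one half. Hence, for some $c'>0$,

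$$e^{-1}-\mu=e^{-1}-\gamma=E[e^{-1}-T_+e^{-T_+}]\ge c'/\beta^2.$$

Thus $e^{-e}-\varepsilon$ is at least a constant times $\beta^{-2}$, which reverses (4.3). Theorem 2(iii) forces $\varepsilon\to e^{-e}$ as $\beta\to\infty$. In the ramp model $P(0\le W\le1)\le1/\beta$, which completes the proof of Theorem 3. ∎

In this last design more than 93.4% of the fitted values lie in $[0,1]$, although the true index almost never does.

### 5.3 Designs with Few Fitted Values Out of Range

In the ramp model take $x=\xi$ and $W=x/t$ with $t>0$. Direct integration gives

$$\mu=\alpha=\frac{1-e^{-t}}t,\qquad\gamma=\alpha-e^{-t},\qquad L=e^{-t}+\gamma x.$$

At $x=t$ the fitted value is $1-te^{-t}<1$, so $0<\varepsilon<e^{-t}$. For $t\ge1$,

$$\frac{\alpha-\gamma}{\alpha}=\frac t{e^t-1}\ge te^{-t}\ge\varepsilon\log(1/\varepsilon).$$

This is the lower bound in Theorem 5. Table 1 evaluates the formulas.

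*Table 1. Ramp model, $x$ standard exponential, $W=x/t$ (population values)*

| $t$ | $P(0\le L\le1)$ | $P(0\le W\le1)$ | $\gamma/\alpha$ |
|---|---|---|---|
| $\to0$ | 0.865 | 0 | 0 |
| 0.5 | 0.887 | 0.393 | 0.229 |
| 1 | 0.909 | 0.632 | 0.418 |
| 2 | 0.946 | 0.865 | 0.687 |
| 4 | 0.987 | 0.982 | 0.925 |

Theorem 5 does not extend to logit. With $x=\xi$, a fixed $\beta\in(0,1/2)$ and $\beta_0\to-\infty$, dominated convergence gives

$$e^{-\beta_0}(\mu,\gamma,\alpha)\to\Big(\frac1{1-\beta},\ \frac\beta{(1-\beta)^2},\ \frac\beta{1-\beta}\Big).$$

Then $\varepsilon\to0$ by (5.1), while $\gamma/\alpha\to1/(1-\beta)$, which can be arbitrarily close to two.

## 6. Implications for Empirical Research

CMW's warning does not depend on heavy tails or discrete regressors. With one exponential regressor, 86% of fitted values can be in range while OLS recovers an arbitrarily small part of the APE. Likewise, a share of 93% gives no positive lower bound on the probability that the true ramp index lies in $[0,1]$.

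Under log-concavity, these examples are as extreme as possible. Once the share exceeds $1-e^{-2}$ by a fixed margin, the OLS slopes and the APEs have comparable norms. In the ramp model, the relative error of OLS also tends to zero as the share tends to one.

These are population statements about whole slope vectors, and they do not protect the sign of a small individual coefficient. We have not optimized the constant $C$, so the thresholds should not be read as certifying a small bias. Computing APEs from a nonlinear model remains the more direct check.

## Appendix

Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

### Facts About Log-Concave Distributions

Log-concavity is preserved by affine maps, independent sums, conditioning on convex sets, and reweighting by log-concave functions. If a density $f$ on $\mathbb R$ is log-concave, so are its CDF $F$ and $S=1-F$ (Prékopa, 1973). Thus $f/S$ is nondecreasing and $f/F$ is nonincreasing.

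If $Q$ is the quantile function, we call $\varphi(s)=Q(1-e^{-s})$ the *exponential representation* of the distribution. The variable $\varphi(\xi)$ has density $f$. Since $\varphi'=(S/f)\circ\varphi$, the function $\varphi$ is increasing and concave.

Now let $Z$ be log-concave with mean zero and variance one. Lovász and Vempala (2007, Section 5) give

$$f\le1,\qquad f(0)\ge\tfrac18,\qquad F(0),S(0)\ge e^{-1},\qquad P(|Z|>t)\le e^{1-t}. \tag{A.1}$$

The third bound is Grünbaum's inequality. Monotonicity of $f/S$ and $f/F$ gives

$$f(z)\ge S(z)/8\quad(z\ge0),\qquad f(z)\ge F(z)/8\quad(z\le0). \tag{A.2}$$

Integrating the tail bound shows that, for any event $B$ of probability $p$,

$$E[|Z|1_B]\le2p\log(e/p). \tag{A.3}$$

For $z\ge0$ we have $\log(1/S(z))\le1+zf(z)/S(z)$. With (A.2), and by reflection,

$$S\log(e/S)\le(16+z)f\quad(z\ge0),\qquad F\log(e/F)\le(16+|z|)f\quad(z\le0). \tag{A.4}$$

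### Proof of Theorem 2

Replacing $y$ by $1-y$ if necessary, assume $\mu\le1/2$. Set

$$b=\|\beta\|,\qquad Z=\frac{W-E[W]}b,\qquad U=\frac{L-\mu}{\|\gamma\|},\qquad m=\frac{\|\gamma\|}\mu .$$

Both $Z$ and $U$ are standardized and log-concave, and

$$P(-U>1/m)=P(L<0)\le\varepsilon. \tag{A.5}$$

Let $f,F,S$ refer to $Z$, and let $h(z)=G(E[W]+bz)$. By Fubini's theorem, for any integrable function $X$ of $\mathbf x$,

$$E[Xy]=\int h'(z)\,E\big[X1[Z>z]\big]\,dz. \tag{A.6}$$

Since $\|\alpha\|=\int h'f$, we can define a variable $Z^*$ with density $h'f/\|\alpha\|$. The ratio $h'/h$ is nonincreasing and $h'/(1-h)$ is nondecreasing. Hence, in stochastic order,

$$(Z\mid y=0)\ \le\ Z^*\ \le\ (Z\mid y=1). \tag{A.7}$$

Put $z_1=E[Z\mid y=1]$. By (2.3), $z_1=\mathrm{Cov}(Z,L)/\mu\in(0,m]$. The conditional density $hf/\mu$ is log-concave, so

$$P(Z\le z_1\mid y=1)\ge e^{-1}. \tag{A.8}$$

**Part (i).** By (A.1) and (A.5), $1/m\ge e^{-1}-\varepsilon$. It therefore suffices to show that $\|\gamma\|\le CM^{1/2}\|\alpha\|$, where $M=\max(m,1)$.

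We first show that the right tail of $U$ is short. For any event $B$ of probability $p$,

$$E[U1_B]\le Cp\big(1+M^{-1/2}\log(e/p)\big). \tag{A.9}$$

For $m\le1$ this follows from (A.3). For $m>1$, let $s=m^{-1/2}$ and let $\varphi$ be the exponential representation of $-U$. Jensen's inequality gives $\varphi(1)\ge0$, (A.5) gives $\varphi(1)\le s^2$, and (A.2) gives $\varphi'(1)\le8$.

The function $\Gamma(t)=\varphi(1)+\varphi'(1)(t-1)-\varphi(t)$ is nonnegative. On $[0,s]$ it is at least $(\varphi'(s)-\varphi'(1))(s-t)$. Therefore

$$s^2\ge\varphi(1)=E[\Gamma(\xi)]\ge(\varphi'(s)-\varphi'(1))\frac{s^2}{2e}.$$

So $\varphi'(s)\le14$, and by concavity $\varphi(s)\ge-14$. At the point $\varphi(s)$, the density of $-U$ is $e^{-s}/\varphi'(s)\ge1/40$ and its CDF is at most $s$. Log-concavity of that CDF gives $P(U>14+t)\le e^{-t/(40s)}$ for $t\ge0$. Integrating proves (A.9).

For $z\ge0$, (A.9), (A.2) and (A.4) give

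$$E\big[U1[Z>z]\big]\le C(1+M^{-1/2}z)f(z).$$

For $z<0$, the same expectation equals $-E[U1[Z\le z]]$, which is at most $C(1+|z|)f(z)$ by (A.3) and (A.4). By (A.6),

$$\|\gamma\|=E[Uy]\le C\|\alpha\|\big(1+M^{-1/2}E[Z^*_+]+E[Z^*_-]\big).$$

Because $h$ is nondecreasing, $E[Z_-\mid y=1]\le E[Z_-]\le1$. So (A.7) gives

$$E[Z_+^*]\le z_1+E[Z_-\mid y=1]\le m+1,\qquad E[Z_-^*]\le E[Z_-\mid y=0]\le2.$$

This proves (i).

**Part (ii).** Let $\Delta=e^{-2}-\varepsilon$ and $p=S(z_1)>0$. The main step is to show

$$p\ge c\Delta. \tag{A.10}$$

We may assume $p\le\Delta/2$. Then $z_1\ge e^{-1}-p\ge1/4$ by (A.1).

Put $H=z_1-Z$ and $V=-U$. By (2.3), $E[HL]=E[Hy]=0$, which means that $E[HV]=z_1/m$. Define $q$ by $P(V>q)=e^{-2}(1-p)$. By (A.1) and (A.5), $|q|\le C$ and $1/m-q\ge\Delta/2$. Hence

$$E[(V-q)H]=z_1(1/m-q)\ge z_1\Delta/2. \tag{A.11}$$

Let $\varphi$ and $\psi$ be the exponential representations of $V$ and $H$, and let $t=-\log(1-p)$. Then $\psi(t)=0$ and $\varphi(t+2)=q$. For given marginals, the expectation of a product is largest under the comonotone coupling. Using this, then the tangent to $\varphi$ at $t+2$, and then the chord of $\psi$ through $t$ and $t+2$, we obtain

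$$\begin{aligned}E[(V-q)H_+]&\le E[(\varphi(\xi)-q)\psi(\xi)_+]\\&\le\varphi'(t+2)\,E[(\xi-t-2)\psi(\xi)_+]\\&\le\tfrac12\varphi'(t+2)\psi(t+2)\,E[(\xi-t-2)(\xi-t)_+]=0.\end{aligned}$$

Combining this with (A.11), (A.3) and (A.4),

$$\frac{z_1\Delta}2\le E[|V-q|H_-]=\int_{z_1}^\infty E\big[|V-q|1[Z>z]\big]dz\le C\int_{z_1}^\infty(1+z)f(z)\,dz.$$

The last integral equals $(1+z_1)p+\int_{z_1}^\infty S$, which is at most $(9+z_1)p$ by (A.2). Since $z_1\ge1/4$, (A.10) follows.

Next, $f\le1$ implies $E[Z-z\mid Z>z]\ge S(z)/2$ and $E[z-Z\mid Z\le z]\ge F(z)/2$. Therefore

$$E\big[Z1[Z>z]\big]=F(z)S(z)\big(E[Z\mid Z>z]-E[Z\mid Z\le z]\big)\ge F(z)S(z)/2.$$

Define $z_0<0$ by $F(z_0)=1/8$. On $[z_0,z_1]$ the last expression is at least $p/16\ge pf(z)/16$. Since $\mu\le1/2$, we have $P(Z<z_0\mid y=0)\le1/4$. So (A.7) and (A.8) give $P(z_0\le Z^*\le z_1)\ge e^{-1}-1/4$. By (A.6),

$$\frac{\alpha'\Sigma\gamma}{\|\alpha\|}=E[Zy]\ge\frac p{16}\Big(e^{-1}-\frac14\Big)\|\alpha\|\ge c\Delta\|\alpha\|.$$

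The Cauchy–Schwarz inequality then gives (4.2).

**Part (iii).** Now let $\Delta=e^{-e}-\varepsilon$. Shift and rescale $W$ and $u$ together so that $E[u]=0$ and $\sigma=1$. The density of $W$ is at most $1/b$. Hence $E|W|\ge b/4$ and, by (2.3),

$$E[W_+]-E[WL]=E\big[|W|\,\big|1[W>0]-G(W)\big|\big]\le\frac{E[u^2]}{2b}=\frac1{2b}.$$

Let $k=\Delta\|\gamma\|/3$, which is less than $1/2$ because $\|\gamma\|\le1/2$. Let $V=(L-k)/(1-2k)$. The density of $L$ is at most $1/\|\gamma\|$, so $P(V\notin[0,1])\le\varepsilon+2\Delta/3<e^{-e}$.

Theorem 4, which is proved independently below, applies with $H=W$. It gives $E[WL]\le E[W_+]-kE|W|$. Thus $kb/4\le1/(2b)$, or

$$\Delta\|\gamma\|b^2\le6. \tag{A.12}$$

To obtain (4.3), it remains to show that either $b\le C$ or $\|\gamma\|\ge c$. Since $e^{-2}-\varepsilon\ge e^{-2}-e^{-e}$, part (ii) and (A.10) give $\|\gamma\|\ge c\|\alpha\|$ and $S(z_1)\ge p_0$, for an absolute constant $p_0\in(0,1/2)$.

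Let $w_1=E[W\mid y=1]$ and $w_2=w_1+bp_0/2$. Then $P(W>w_2)\ge p_0/2$. Together with (A.8), this gives

$$\tfrac12p_0\,G(w_2)\le\mu\le e\,G(w_1).$$

If $G(w_2)\le1/2$, then (A.2) applied to $u$ gives $g/G\ge1/8$ on $[w_1,w_2]$. So $\exp(bp_0/16)\le2e/p_0$, and $b\le C$.

Otherwise $\mu\ge p_0/4$. Take $u$ independent of $W$. The variable $u-W$ is log-concave with variance $1+b^2$. At zero its CDF is $\mu\le1/2$ and its density is $E[g(W)]$. By (A.2),

$$\|\alpha\|\ge\frac{b\mu}{8\sqrt{1+b^2}}.$$

Hence $\|\gamma\|\ge c$ whenever $b\ge1$, and (4.3) is proved.

Finally, consider the ramp model on its original scale. Replacing $(y,W)$ by $(1-y,1-W)$ preserves the model, so we may still assume $\mu\le1/2$. Since $w_1>0$, we have $P(W>0)\ge p_0$. Also $P(W<1)\ge1-\mu\ge p_0$.

If $P(0\le W\le1)<p_0/2$, both tails of $W$ are at least $p_0/2$ at every point of $[0,1]$. By (A.2), the density of $W$ is then at least $p_0/(16b)$ on that interval. In either case,

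$$P(0\le W\le1)\ge\min\Big\{\frac{p_0}2,\frac{p_0}{16b}\Big\}\ge c\Delta^{1/2}.\qquad∎$$

### Proof of Theorem 4

Write $\eta=e^{-e}$ and note that $\eta<1/15$. Sharpness was shown in Section 4.

**Step 1: nonnegative variables.** Let $\psi$ be the exponential representation of a nonnegative log-concave variable, and let $0\le t<e$. We claim that

$$E[(\psi(\xi)-\psi(t))\psi(\xi)]\le\psi(e)\,E[(\psi(\xi)-\psi(t))_+]. \tag{A.13}$$

By scaling, assume $\psi(e)=1$, and let $k=\psi'(e)\ge0$. By concavity, $\psi(s)-ks$ is nonnegative on $[0,e]$ and never exceeds $1-ke$. So $(s-t)(\psi(s)-ks)\le(1-ke)(s-t)_+$ for all $s\ge0$. Taking expectations and using $2-t\le e^{1-t}$,

$$E[(\xi-t)\psi(\xi)]\le k(2-t)+(1-ke)e^{-t}\le e^{-t}.$$

With $w(s)=\psi(s)-1[s>t]$, this says that $E[(\xi-t)w(\xi)]\le0$.

The function $w$ is nonpositive on $(t,e]$ and nonnegative elsewhere. Let $\lambda\ge0$ be the slope of the chord of $\psi$ through $t$ and $e$. By concavity, $\psi(s)-\psi(t)-\lambda(s-t)$ has the opposite sign pattern. Hence

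$$E[(\psi(\xi)-\psi(t))w(\xi)]\le\lambda E[(\xi-t)w(\xi)]\le0,$$

which is (A.13).

**Step 2: one dimension.** Suppose that $V$ has a nonincreasing log-concave density on a bounded interval, and that $H$ is an affine function of $V$. The quantile function $Q$ of $V$ is convex, and its exponential representation $\varphi$ is concave. Put

$$\ell=P(V<0),\qquad r=P(V>1),\qquad\theta=E[V],\qquad d=\max\{0,-Q(0)\}.$$

Since $\ell+r<\eta$, Grünbaum's inequality gives $0<\theta<1$.

If $H$ is nonincreasing in $V$, then $E[HV]\le\theta E[H]\le E[H_+]$. Otherwise we can rescale so that $H=V-v$, and we must show that

$$\Psi(v)=E[(V-v)V]-E[(V-v)_+]\le0.$$

The function $\Psi$ is concave with derivative $P(V>v)-\theta$. So fix $v=Q(1-\theta)$, its maximizer, and suppose for contradiction that $\Psi(v)>0$.

*We first show that $\theta\ge1/4$.* Let $A(p)=\int_0^1Q(1-ps)\,ds$ be the mean of the top fraction $p$ of the distribution. It is convex and decreasing, with $A(1)=\theta$. Since $\Psi(v)=E[V^2]-\theta A(\theta)$,

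$$\mathrm{Var}(V)>\theta(A(\theta)-\theta). \tag{A.14}$$

The function $\varphi+d$ is nonnegative and concave, so $(\varphi(s)+d)/s$ is nonincreasing. The density $(\varphi(s)+d)e^{-s}/(\theta+d)$ is therefore stochastically dominated by $se^{-s}$, the density of $\xi+\xi'$. With Jensen's inequality,

$$\frac{E[V(V+d)]}{\theta+d}\le E[\varphi(\xi+\xi')]\le E[\varphi(\xi+1)]=A(e^{-1}).$$

That is,

$$\mathrm{Var}(V)\le(\theta+d)(A(e^{-1})-\theta). \tag{A.15}$$

If $\ell>0$, then $Q(0)=-d$ and $Q(\ell)=0$. Convexity gives $\theta+d\ge Q(1/2)+d\ge d/(2\ell)$, so $\theta\ge\frac{13}{15}(\theta+d)$. This also holds when $\ell=0$, because then $d=0$.

If $\theta<1/4$, convexity of $A$ gives

$$A(\theta)-\theta\ge\frac{3/4}{1-e^{-1}}\,(A(e^{-1})-\theta).$$

Since $\frac{13}{15}\cdot\frac34=0.65>1-e^{-1}$, (A.14) would then contradict (A.15). So $\theta\ge1/4$.

*We now apply Step 1 to $V$ conditional on $V\ge0$.* First, $\theta<1-\ell$. This is clear if $\ell=0$. If $\ell>0$, it follows from Jensen's inequality, convexity of $Q$, and $Q(1-r)\le1$:

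$$\theta\le\varphi(1)=Q(1-e^{-1})\le\frac{1-e^{-1}-\ell}{1-r-\ell}<0.7.$$

Let $s_0=-\log(1-\ell)\le1/14$. Apply (A.13) with $\psi(s)=\varphi(s+s_0)$ and $t=\log(1/\theta)-s_0\in(0,\log4]$, so that $\psi(t)=v>0$. The result is

$$E\big[(V-v)V\,1[V\ge0]\big]\le q\,E[(V-v)_+],\qquad q=Q(1-\eta(1-\ell)).$$

Consequently,

$$\Psi(v)\le(v+d)E[V_-]-(1-q)E[(V-v)_+]. \tag{A.16}$$

Since $\eta(1-\ell)-r>\ell(1-\eta)$, we have $q\le Q(1-r)\le1$. If $\ell=0$, (A.16) already gives $\Psi(v)\le0$. If $\ell>0$, we use three estimates.

- To the right of $\ell$, the slope of $Q$ is at least $d/\ell$. Hence $1-q\ge(1-\eta)d\ge14d/15$.
- To the right of $1-\theta$, the slope of $Q$ is at least $(v+d)/(1-\theta)$. Hence $E[(V-v)_+]\ge(v+d)\theta^2/(2(1-\theta))\ge(v+d)/24$.
- On $[0,s_0]$, concavity gives $-\varphi(s)\le d(1-s/s_0)$. Hence $E[V_-]\le ds_0/2\le d/28$.

Substituting into (A.16),

$$\Psi(v)\le d(v+d)\Big(\frac1{28}-\frac{14}{360}\Big)<0.$$

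This contradiction proves (4.4) for nonincreasing densities. The substitution $(H,V)\mapsto(-H,1-V)$ changes neither $HV-H_+$ nor the event $V\notin[0,1]$. So (4.4) also holds for nondecreasing densities.

**Step 3: localization.** We use the following case of the theorem of Fradelizi and Guédon (2004). Let $\mathcal K\subset\mathbb R^n$ be compact and convex, and let $\rho$ and $\Phi$ be continuous on $\mathcal K$. Consider the log-concave probability measures $\nu$ on $\mathcal K$ with $\int\rho\,d\nu\ge0$. If there are any, the maximum of $\int\Phi\,d\nu$ among them is attained at a point mass or at a measure on a segment with a log-affine density.

Suppose that (4.4) fails. Then $V$ is not constant, so it has a density. Choose a bounded continuous function $\chi(v)\ge1[v\notin[0,1]]$ and a number $\eta'$ with $E[\chi(V)]<\eta'<\eta$. Conditioning on a large closed disk $\mathcal K$ preserves log-concavity and the two strict inequalities $E[\chi(V)]<\eta'$ and $E[HV-H_+]>0$.

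Apply the theorem with $\rho(h,v)=\eta'-\chi(v)$ and $\Phi(h,v)=hv-h_+$. We obtain a point mass, or a log-affine measure on a segment, under which $P(V\notin[0,1])<\eta$ and (4.4) fails.

If $V$ is constant under this measure, it lies in $[0,1]$ and $HV\le H_+$ pointwise. Otherwise $V$ has a monotone log-concave density on a bounded interval and $H$ is affine in $V$, so Step 2 applies. Both cases give a contradiction. ∎

### Proof of Theorem 5

Let $b=\|\beta\|$ and $\pi=P(0\le W\le1)$. By Theorem 2(iii), there is an absolute constant $\pi_0>0$ such that $\pi\ge\pi_0$ whenever $\varepsilon\le e^{-e}/2$. Set $\varepsilon_0=\min\{e^{-e},\pi_0\}/2$. The event $B$ that both $W$ and $L$ lie in $[0,1]$ then has probability at least $\pi_0/2$.

Let $D=W-L$ and $d=(E[D^2])^{1/2}$. We first show that

$$d\le Cb\,\varepsilon\log(1/\varepsilon). \tag{A.17}$$

Assume $d>0$. Then $P(|D|\le cd)\le\pi_0/4$ for a suitable $c$. If the standard deviation of $D$ is at least $d\sqrt{\pi_0}/8$, this follows from the density bound in (A.1). Otherwise $|E[D]|\ge3d/4$, and it follows from Chebyshev's inequality. Consequently $E[D^2 1_B]\ge cd^2$.

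The integrand on the left of (3.1) is nonnegative and equals $D^2$ on $B$. Hence

$$cd^2\le E\big[|D|\,|L-R(L)|\big]=\int_0^\infty E\big[|D|\,1[L\notin[-s,1+s]]\big]ds.$$

Since $0<E[L]<1$, (A.2) gives $P(L\notin[-s,1+s])\le\varepsilon e^{-s/(8\|\gamma\|)}$. By (A.3), the integral of $|D|$ over an event of probability $p$ is at most $3dp\log(e/p)$, which is increasing in $p$. So the right side is at most $Cd\|\gamma\|\varepsilon\log(1/\varepsilon)$. Finally, $\|\gamma\|\le b$ because $R$ is 1-Lipschitz. This proves (A.17).

We next bound $1-\pi$. Let $Z=(W-E[W])/b$. Choose $Z'$ so that $(Z,Z')$ is log-concave with mean zero and identity covariance, and $D$ is affine in $(Z,Z')$. If $K=1$, take $Z'$ to be an independent standard normal. Then $|D|\le d(1+|Z|+|Z'|)$. Every such pair has density at most $Ce^{-c(|z|+|z'|)}$ (Kim and Samworth, 2016, Theorem 2).

If $L\in[0,1]$ and $W\notin[0,1]$, then $|W-j|\le|D|$ for $j=0$ or $j=1$. With $\zeta_j=(j-E[W])/b$, this implies

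$$|Z-\zeta_j|\le\frac db\,(1+|Z|+|Z'|).$$

Within the region $n\le1+|z|+|z'|<n+1$, this condition defines a set of area at most $4n(n+1)d/b$, on which the density is at most $Ce^{-cn}$. Summing over $n\ge1$ and $j$, and using (A.17),

$$1-\pi\le\varepsilon+Cd/b\le C\varepsilon\log(1/\varepsilon).$$

Since $\alpha=\pi\beta$ and $\|\gamma-\beta\|\le d$, we conclude that

$$\frac{\|\gamma-\alpha\|}{\|\alpha\|}\le\frac{d+(1-\pi)b}{\pi_0b}\le C\varepsilon\log(1/\varepsilon).$$

The lower bound was established in Section 5.3. ∎
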